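\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathcal{Y}}

\title{A short proof of the geometric convergence of Eco-PANDA\\ on time-varying undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Eco-PANDA, the dual method of Maros and Jald\'en for distributed convex optimization over time-varying graphs. We prove that it converges R-linearly by adding two scalar inequalities, with no use of the small gain theorem. The proof gives a better rate and covers every step size that meets the original small gain conditions. It also covers the whole step-size interval of the original theorem once the objective is normalized, for instance to Lipschitz constant one. For arbitrarily scaled objectives that theorem is false as printed. We give a two-agent counterexample and identify the missing condition up to an absolute constant.
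\end{abstract}

\section{Introduction}

We study a network of $n$ agents that cooperate to solve
\begin{equation}\label{eq:primal}
\min_{\bar{\x}\in\mathbb{R}^p}\quad \sum_{i=1}^n f_i(\bar{\x}),
\end{equation}
where $f_i$ is available to agent $i$ only. Estimation, control and learning over networks all lead to such problems. For smooth and strongly convex objectives, EXTRA \cite{extra} attains a linear rate on a fixed graph. DIGing \cite{diging} does so on a graph that changes with time, at the price of transmitting two vectors per iteration.

The dual method PANDA \cite{panda} transmits one vector, but has each agent solve a local minimization problem. Eco-PANDA \cite{eco} replaces that minimization with a single gradient step. The only proof of its linear convergence that we know of is the one in \cite{eco}. It applies the small gain theorem to a cycle of eight sequences and uses ten lemmas, six of which are deferred to \cite{panda}. Here we give a self-contained proof with two lemmas. The first says that the dual objective decreases up to the squared error in the dual gradient. The second bounds this error by one scalar that contracts up to the length of the dual step.

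The ingredients have precedents. The view of Eco-PANDA as an inexact dual gradient method whose primal step tracks a moving minimizer is from \cite{eco}. Our first lemma is the descent inequality of \cite[Lemma 2]{page} applied to the dual. Adding a squared gradient error to the objective gap follows the analysis of error feedback in \cite[Theorem 2]{ef21}. Du and Hu \cite{duhu} treat the centralized primal-dual gradient method with a potential that contains the error of the inner minimization. Alghunaim \cite{alghunaim} obtains a one-step Lyapunov inequality for gradient tracking under the same network assumption by constructing a time-varying quadratic norm. What we add is that the primal error and the network error of Eco-PANDA fit into a single scalar recursion, driven by the dual step alone.

Section \ref{sec:problem} describes the method, states the theorem and explains a necessary correction to the statement in \cite{eco}. Section \ref{sec:proof} contains the entire convergence proof. Section \ref{sec:steps} compares the constants and gives the counterexample, and Section \ref{sec:conclusions} concludes.

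\section{Problem Formulation and Algorithm}\label{sec:problem}

At time $k$ the agents communicate along the edges $\mathcal{E}(k)$ of an undirected graph, in which $\mathcal{N}_i(k)$ is the neighborhood of agent $i$. Each agent holds a copy $\x_i$ of $\bar{\x}$. We stack the copies into $\x\in\mathbb{R}^{np}$ and set $f(\x)\triangleq\sum_i f_i(\x_i)$. Norms are Euclidean for vectors and spectral for matrices.

\begin{assumption}[Mixing matrices]\label{as:network}
The matrices $\W(k)=[w_{ij}(k)]\in\mathbb{R}^{n\times n}$, $k\ge0$, have the following properties.
\begin{enumerate}
\item[$(P_1)$] $w_{ij}(k)=0$ whenever $i\neq j$ and $(i,j)\notin\mathcal{E}(k)$.
\item[$(P_2)$] $\W(k)$ is doubly stochastic.
\item[$(P_3)$] Write $\W_b(k)\triangleq\W(k)\W(k-1)\cdots\W(k-b+1)$. For some integer $B\ge1$ and some $\delta\in[0,1)$,
\[
\big\|\W_B(k)-\tfrac1n\mathbf{1}_n\mathbf{1}_n^T\big\|\le\delta\qquad\text{for all }k\ge B-1.
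\]
\end{enumerate}
\end{assumption}

As usual, doubly stochastic matrices have nonnegative entries, so $\|\W(k)\|\le1$. Signed weights are treated at the end of Section \ref{sec:proof}. On stacked vectors, $\W(k)$ stands for $\W(k)\otimes\mathbf{I}_p$.

Let $\Y\triangleq\{\y\in\mathbb{R}^{np}:\sum_i\y_i=\mathbf{0}\}$ and let $\Pi$ be the orthogonal projection onto $\Y$. As in \cite{panda}, the dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\min_{\y\in\Y}\ f^*(\y),\qquad f^*(\y)\triangleq\max_{\x}\ \{\y^T\x-f(\x)\}.
\end{equation}

\begin{assumption}[Objective function]\label{as:function}
$f$ is strongly convex with constant $\mu>0$, and $\nabla f$ is Lipschitz with constant $L$.
\end{assumption}

Let $\bar{\x}^\star$ solve \eqref{eq:primal}, and put $\x^\star\triangleq\mathbf{1}_n\otimes\bar{\x}^\star$ and $\y^\star\triangleq\nabla f(\x^\star)$. Optimality of $\bar{\x}^\star$ means that $\y^\star\in\Y$. The method is given in Algorithm \ref{alg:eco}. Throughout, $\kappa\triangleq L/\mu$ and $q\triangleq1-\mu/\eta$.

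\begin{algorithm}[ht]
\caption{Eco-PANDA \cite{eco}}\label{alg:eco}
\begin{algorithmic}[1]
\State Input: $c>0$, $\eta>L$, $\x(0)=\z(0)\in\mathbb{R}^{np}$ and $\y(0)\in\Y$.
\For{$k=0,1,\dots$ and every agent $i$}
\State $\x_i(k+1):=\x_i(k)-\frac1\eta\big(\nabla f_i(\x_i(k))-\y_i(k)\big)$
\State $\z_i(k+1):=\sum_{j\in\mathcal{N}_i(k)\cup\{i\}}w_{ij}(k)\z_j(k)+\x_i(k+1)-\x_i(k)$
\State $\y_i(k+1):=\y_i(k)-c\big(\x_i(k+1)-\z_i(k+1)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[R-linear convergence]\label{thm:main}
Under Assumptions \ref{as:network} and \ref{as:function}, let $\eta>L$ and
\begin{equation}\label{eq:step}
0<c\le\frac{\mu}{10}\min\Big\{\frac{\mu}{\eta},\ \frac{1-\delta}{B}\Big\}.
\end{equation}
Then $\y^\star$ is the unique solution of \eqref{eq:dual}, and from every initialization allowed in Algorithm \ref{alg:eco},
\begin{equation}\label{eq:rate}
\|\y(k)-\y^\star\|+\|\x(k)-\x^\star\|=\mathcal{O}\big((1-c/L)^{k/2}\big).
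\end{equation}
\end{theorem}

For comparison, Theorem 1 of \cite{eco} defines
\[
\alpha\triangleq\frac{q(1-\sqrt q)}{\mu\big(\max\{\frac1\eta,\frac q\mu\}+B(1-\delta)\big)(3+q)},\quad
\lambda_{\bar c}^B\triangleq\frac{\alpha\delta+\sqrt{4\kappa^{3/2}(4\kappa^{3/2}-\alpha\delta^2)}}{\alpha+\kappa^{3/2}},\quad
\bar c\triangleq\frac{\alpha\mu(\lambda_{\bar c}^B-\delta)^2}{2\sqrt\kappa}.
\]
For $0<c<c_0\triangleq\alpha\mu(1-\delta)^2/2$ it asserts convergence at rate $\mathcal{O}(\lambda^k)$, where
\begin{equation}\label{eq:oldrate}
\lambda=\begin{cases}
\big(1-\frac{c}{2L}\big)^{1/(2B)} & c\le\bar c,\\[3pt]
\Big(\delta+\sqrt{2c\sqrt\kappa/(\alpha\mu)}\Big)^{1/B} & c>\bar c.
\end{cases}
\end{equation}

\begin{corollary}[The theorem of \cite{eco}]\label{cor:old}
Under Assumptions \ref{as:network} and \ref{as:function}, let $\eta>L$ and $c\in(0,c_0)$, and suppose that
\begin{equation}\label{eq:extra}
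c\le\frac{\mu(1-\delta)}{10B}.
\end{equation}
Then \eqref{eq:rate} holds, and $\sqrt{1-c/L}<\lambda$. Condition \eqref{eq:extra} is automatic if $\eta\ge\min\{1,\mu B(1-\delta)\}$, and in particular if $B=1$ or $L\ge1$.
\end{corollary}

The size of $L$ matters here because $c_0$ depends on the units in which $f$ is measured. Multiplying $f$, $\y$, $\eta$ and $c$ by a common positive factor leaves the iterates $\x(k),\z(k)$ and condition \eqref{eq:step} unchanged, but it changes $\alpha$. In units where $L=1$ or $\mu=1$, the corollary covers all of $(0,c_0)$. In arbitrary units, \eqref{eq:extra} cannot be dropped, and only its constant could be improved.

\begin{proposition}[Necessity of the correction]\label{prop:counter}
Let $0<\mu\le L<\eta$, $B\ge1$ and $\delta\in[0,1)$. For every $c\in(0,c_0)$ with $c\ge3\mu(1-\delta)/B$, there is an instance satisfying Assumptions \ref{as:network} and \ref{as:function} on which $\y(k)$ is unbounded. Such step sizes exist for suitable parameters, even with $\kappa=1$ and $\eta=4L$.
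\end{proposition}

\section{Proof of convergence}\label{sec:proof}

We first fix notation. Set
\[
\gamma\triangleq\frac12\min\Big\{\frac\mu\eta,\frac{1-\delta}{B}\Big\},\qquad F(\y)\triangleq f^*(\y)-f^*(\y^\star),
\]
so that \eqref{eq:step} reads $c\le\mu\gamma/5$. The primal and dual directions are
\[
\g(k)\triangleq\nabla f(\x(k))-\y(k)=\eta\big(\x(k)-\x(k+1)\big),\qquad
\uu(k)\triangleq\x(k+1)-\z(k+1)=\x(k)-\W(k)\z(k),
\]
and $\y(k+1)=\y(k)-c\,\uu(k)$. Mixing preserves the sum over the agents, so $\sum_i\z_i(k)=\sum_i\x_i(k)$ by induction. Hence $\uu(k)$ and $\y(k)$ stay in $\Y$. Finally, let $\x_{\rm p}(\y)$ be the maximizer in \eqref{eq:dual}, so that $\nabla f(\x_{\rm p}(\y))=\y$. The exact dual gradient, which $\uu(k)$ approximates, is $\dd(k)\triangleq\Pi\x_{\rm p}(\y(k))$.

\begin{lemma}[Dual descent]\label{lem:descent}
For $\y\in\Y$ we have $F(\y)\ge\frac1{2L}\|\y-\y^\star\|^2$. For $k\ge0$,
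\begin{equation}\label{eq:descent}
F(\y(k+1))\le\Big(1-\frac cL\Big)F(\y(k))+\frac c2\|\uu(k)-\dd(k)\|^2-\frac c2\Big(1-\frac c\mu\Big)\|\uu(k)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\y,\vv\in\Y$ and $\x_{\rm p}=\x_{\rm p}(\y)$. By the definition of $f^*$,
\[
f^*(\y+\vv)-f^*(\y)-\vv^T\x_{\rm p}=\max_{\w}\big\{\vv^T\w-[f(\x_{\rm p}+\w)-f(\x_{\rm p})-\y^T\w]\big\}.
\]
The term in square brackets lies between $\frac\mu2\|\w\|^2$ and $\frac L2\|\w\|^2$. Since $\vv=\Pi\vv$, we get
\begin{equation}\label{eq:sandwich}
\frac{\|\vv\|^2}{2L}\le F(\y+\vv)-F(\y)-\vv^T\Pi\x_{\rm p}\le\frac{\|\vv\|^2}{2\mu}.
\end{equation}
At $\y=\y^\star$ we have $\Pi\x_{\rm p}=\Pi\x^\star=\mathbf{0}$, which gives the first claim.

Now take $\y=\y(k)$ and drop the index $k$. The lower bound in \eqref{eq:sandwich} with $\vv=\y^\star-\y$ gives $F(\y)\le-\vv^T\dd-\frac1{2L}\|\vv\|^2\le\frac L2\|\dd\|^2$. The upper bound with $\vv=-c\uu$ gives
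\[
F(\y-c\uu)\le F(\y)-c\,\uu^T\dd+\frac{c^2}{2\mu}\|\uu\|^2
=F(\y)-\frac c2\|\dd\|^2+\frac c2\|\uu-\dd\|^2-\frac c2\Big(1-\frac c\mu\Big)\|\uu\|^2.
\]
Together these two bounds yield \eqref{eq:descent}.
\end{proof}

\begin{lemma}[One bound for both errors]\label{lem:error}
Define $E(k)\triangleq\frac4\mu\|\g(k)\|+m(k)$, where $m(0)\triangleq2\|\z(0)\|$ and $m(k+1)\triangleq(1-\gamma)m(k)+\frac2\eta\|\g(k)\|$. Then for $k\ge0$,
\begin{equation}\label{eq:error}
\|\uu(k)-\dd(k)\|\le E(k),\qquad E(k+1)\le(1-\gamma)E(k)+\frac{4c}\mu\|\uu(k)\|.
\end{equation}
\end{lemma}

The first term of $E$ accounts for the unfinished local minimization and the second for the unfinished averaging. Only a move of the dual variable can increase $E$, and the last term of \eqref{eq:descent} will pay for that increase.

\begin{proof}
The projection $\Pi$ commutes with every $\W(k)$. Bernoulli's inequality gives $(1-\gamma)^B\ge\frac{1+\delta}2\ge\max\{\delta,\frac12\}$. Cutting a product of $b\le k+1$ mixing matrices into blocks of length $B$ therefore gives
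\begin{equation}\label{eq:mixing}
\|\Pi\W_b(k)\|\le\delta^{\lfloor b/B\rfloor}\le(1-\gamma)^{b-B}\le2(1-\gamma)^b,
\end{equation}
with $0^0=1$. Unrolling $\z(k+1)=\W(k)\z(k)-\frac1\eta\g(k)$ and the definition of $m$, we have
\begin{align*}
\W(k)\z(k)&=\W_{k+1}(k)\z(0)-\frac1\eta\sum_{t=0}^{k-1}\W_{k-t}(k)\g(t),\\
m(k)&=2(1-\gamma)^k\|\z(0)\|+\frac2\eta\sum_{t=0}^{k-1}(1-\gamma)^{k-1-t}\|\g(t)\|.
\end{align*}
A termwise comparison using \eqref{eq:mixing} shows that $\|\Pi\W(k)\z(k)\|\le m(k)$. Strong convexity gives $\|\x(k)-\x_{\rm p}(\y(k))\|\le\frac1\mu\|\g(k)\|$. The first claim follows because
\[
\uu(k)-\dd(k)=\Pi\big(\x(k)-\x_{\rm p}(\y(k))\big)-\Pi\W(k)\z(k).
\]

For the second claim, let $h(\x)\triangleq\frac\eta2\|\x\|^2-f(\x)$. By Assumption \ref{as:function} and $\eta>L$,
\[
0\le h(\x+\w)-h(\x)-\nabla h(\x)^T\w\le\tfrac{\eta-\mu}2\|\w\|^2\qquad\text{for all }\x,\w.
\]
This is the textbook criterion for $h$ to be convex with $(\eta-\mu)$-Lipschitz gradient \cite[Theorem 2.1.5]{nesterov}. The primal update reads $\eta\x(k+1)=\nabla h(\x(k))+\y(k)$. Subtracting two consecutive updates gives
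\[
\|\g(k+1)\|=\|\nabla h(\x(k))-\nabla h(\x(k+1))+c\,\uu(k)\|\le q\|\g(k)\|+c\|\uu(k)\|.
\]
Hence
\[
E(k+1)\le\Big(\frac{4q}\mu+\frac2\eta\Big)\|\g(k)\|+(1-\gamma)m(k)+\frac{4c}\mu\|\uu(k)\|,
\]
and $\frac{4q}\mu+\frac2\eta=\frac4\mu\big(1-\frac\mu{2\eta}\big)\le\frac4\mu(1-\gamma)$.
\end{proof}

It remains to add the two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $4c/\mu\le\frac45\gamma$, the recursion in \eqref{eq:error} and the convexity of the square give
\[
E(k+1)^2\le\Big((1-\gamma)E(k)+\gamma\cdot\tfrac45\|\uu(k)\|\Big)^2\le(1-\gamma)E(k)^2+\tfrac{16}{25}\gamma\|\uu(k)\|^2.
\]
Let $V(k)\triangleq F(\y(k))+\frac{5c}{8\gamma}E(k)^2$. Multiply the last inequality by $\frac{5c}{8\gamma}$, add \eqref{eq:descent}, and use $\|\uu(k)-\dd(k)\|\le E(k)$:
\[
V(k+1)\le\Big(1-\frac cL\Big)F(\y(k))+\Big(1-\frac\gamma5\Big)\frac{5c}{8\gamma}E(k)^2-\frac c2\Big(\frac15-\frac c\mu\Big)\|\uu(k)\|^2.
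\]
As $\frac cL\le\frac c\mu\le\frac\gamma5\le\frac15$, we conclude that $V(k+1)\le(1-c/L)V(k)$.

By Lemma \ref{lem:descent}, $\y^\star$ is the unique solution of \eqref{eq:dual} and $\|\y(k)-\y^\star\|^2\le2LV(k)$. Also $\|\g(k)\|\le\frac\mu4E(k)=\mathcal{O}(\sqrt{V(k)})$. Finally, strong convexity gives
\[
\mu\|\x(k)-\x^\star\|\le\|\nabla f(\x(k))-\y^\star\|\le\|\g(k)\|+\|\y(k)-\y^\star\|,
\]
and \eqref{eq:rate} follows.
\end{proof}

Nonnegativity of the weights was used only in \eqref{eq:mixing}. For signed weights with $\|\W_b(k)\|\le M$ for all $b<B$ and some $M\ge1$, that bound gains a factor $M$. The proof then applies with $ME(k)$ in place of $E(k)$ and the upper limit in \eqref{eq:step} divided by $M$.

\section{Step Sizes and a Two-Agent Example}\label{sec:steps}

This section relates \eqref{eq:step} to the constants of \cite{eco}. Nothing in it is needed for Theorem \ref{thm:main}. Write $a\triangleq\max\{q,1-q\}\in[\frac12,1)$.

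\begin{proof}[Proof of Corollary \ref{cor:old}]
We have $(1+\sqrt q)(3+q)\ge3+4q$. Moreover $\frac q{3+4q}\le\frac a5$, since the left side is at most $\frac q5$ for $q\ge\frac12$ and at most $\frac1{10}$ for $q\le\frac12$. Thus
\[
\alpha=\frac{q(1-q)}{(1+\sqrt q)(3+q)(a+\mu B(1-\delta))}\le\frac{\mu}{5\eta}\cdot\frac{a}{a+\mu B(1-\delta)}<1,
\]
and, because $a<1$,
\begin{equation}\label{eq:c0}
c_0\le\frac{\mu^2(1-\delta)^2}{10\eta\,(1+\mu B(1-\delta))}.
\end{equation}
In particular $c_0\le\mu^2/(10\eta)$, so $c<c_0$ and \eqref{eq:extra} imply \eqref{eq:step}. If $\eta\ge\min\{1,\mu B(1-\delta)\}$, then $\eta(1+\mu B(1-\delta))\ge\mu B(1-\delta)$, and \eqref{eq:extra} follows from \eqref{eq:c0}.

The first branch of \eqref{eq:oldrate} is at least $\sqrt{1-c/(2L)}>\sqrt{1-c/L}$. On the second branch, $\alpha<1\le\kappa$ gives $\lambda^B>\lambda_{\bar c}^B\ge\sqrt{12\kappa^3}/(2\kappa^{3/2})>1$.
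\end{proof}

The last line shows that the formula for $\lambda_{\bar c}$ is misprinted. Presumably $\bar c$ was meant to be the point where the two branches meet. With that reading $\lambda$ is the larger of the two branches, and the corollary holds unchanged.

Condition \eqref{eq:step} also contains every step size that meets the small gain conditions \cite[(40)--(41)]{eco}, in any units. With $\rho\triangleq\max\{q,L/\eta\}\ge\frac12$, those conditions require, for some $\lambda\in(\max\{\rho,\delta^{1/B},\sqrt3/2\},1)$, that
\[
c<\frac{\mu(\lambda-q)(\lambda-\rho)\,t^2}{2a\sqrt\kappa\,(2\lambda+1+q)(1+t)},\qquad
t\triangleq\frac{\lambda^B-\delta}{1+\lambda+\dots+\lambda^{B-1}}\le\frac{\lambda^B-\delta}{B\lambda^B}\le\frac{1-\delta}B.
\]
Here $\lambda-q\le\frac\mu\eta$, $\lambda-\rho\le\frac12$, $\frac t{1+t}\le\frac12$, $2a\sqrt\kappa\ge1$ and $2\lambda+1+q\ge\frac52$. They therefore force $c<\frac\mu{10}\cdot\frac\mu\eta\cdot\frac{1-\delta}B$, a product where \eqref{eq:step} has a minimum.

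We turn to the example. When two agents talk only once every $B$ iterations, they repeat the same dual step $B$ times, so their effective step size is $cB$.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $n=2$, $p=1$ and $f_1(x)=f_2(x)=\frac\mu2x^2$. Let
\[
\W(k)=\frac12\begin{pmatrix}1-\delta&1+\delta\\1+\delta&1-\delta\end{pmatrix}\ \text{ if $B$ divides $k$},\qquad\W(k)=\mathbf{I}_2\ \text{ otherwise}.
\]
Both assumptions hold. Start from $\x(0)=\z(0)=(1,-1)^T$ and $\y(0)=\mu\x(0)$. All iterates are multiples of $(1,-1)^T$, and we identify them with scalars. Then $\W(jB)$ acts as $-\delta$, and
\[
g(0)=0,\qquad g(k+1)=qg(k)+cu(k),\qquad\mu x(k)=y(k)+g(k).
\]
The direction $u(k)$ has a constant value $u_j$ for $jB\le k<(j+1)B$. With $u_{-1}=0$ and $S\triangleq1+q+\dots+q^{B-1}\le\eta/\mu$, we obtain
\[
u_j+\delta u_{j-1}=(1+\delta)x(jB),\qquad
x(jB)=1-\frac c\mu\sum_{i=0}^{j-1}\big(B-Sq^{B(j-1-i)}\big)u_i.
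\]
Suppose that $y(k)$ is bounded. Then so is $u_j$, and $U(s)\triangleq\sum_{j\ge0}u_js^j$ converges for $|s|<1$. Multiplying by $s^j$ and summing gives
\[
D(s)U(s)=\frac{1+\delta}{1-s},\qquad
D(s)\triangleq1+\delta s+(1+\delta)\frac{cs}\mu\Big(\frac B{1-s}-\frac S{1-q^Bs}\Big).
\]
Hence $D$ has no zero in $(-1,0)$. However, $cB/\mu\ge3(1-\delta)$ by hypothesis, and $cS/\mu\le(1-\delta)/10$ by \eqref{eq:c0}. Thus $D(-1)\le(1-\delta)(1-\frac32+\frac1{10})<0$ while $D(0)=1$, which contradicts the intermediate value theorem.

For a concrete case take $\mu=L=10^{-3}$, $\eta=4L$, $B=1000$ and $\delta=0$. Then $q=\frac34$ and $\alpha=\frac4{35}(1-\frac{\sqrt3}2)>0.015$. The step size $c=0.005\mu$ satisfies $3\mu/B<c<c_0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Eco-PANDA converges geometrically because the dual gap plus one squared error bound shrinks by the factor $1-c/L$ at every iteration. With $\eta=4L$ and the largest step size in \eqref{eq:step}, accuracy $\varepsilon$ is reached in $\mathcal{O}\big(\kappa(\kappa+\frac B{1-\delta})\log\frac1\varepsilon\big)$ iterations. Within the interval stated in \cite{eco}, convergence holds for $c\le\mu(1-\delta)/(10B)$, which is the whole interval when $L\ge1$ or $B=1$, and it can fail for $c\ge3\mu(1-\delta)/B$. We have not determined the best constant between $1/10$ and $3$.

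\end{document}
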